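# The Last Replacement: A Short Proof That the No-U-Turn Sampler Is Reversible

Claude

*Autonomous unpublished manuscript*

## Abstract

The No-U-Turn Sampler (NUTS) of Hoffman and Gelman grows a leapfrog trajectory by random doubling and selects its next state from that trajectory. Its main guarantee is that this transition preserves the target distribution. The standard proofs establish two symmetries: one for the law of the final trajectory, and one for the selection of a state given that trajectory. We give a proof that needs neither. Splitting a run at the last doubling that replaces the candidate state gives a one-line formula for the transition probability, visibly symmetric in the start and the output. Everything after that doubling contributes a single factor that never has to be evaluated. The proof covers both original algorithms, with their slice variable, divergence test and unlimited tree depth. An example shows that their implicit assumption of termination cannot be dropped.

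## 1. Introduction

Hamiltonian Monte Carlo makes distant moves by simulating a fictitious particle, and its efficiency depends on how long the simulation runs. NUTS (Hoffman and Gelman, 2011) chooses this length automatically, using a doubling procedure related to that of Neal (2003). Since the length depends on the current state, it is not obvious that the sampler has the right stationary distribution.

Hoffman and Gelman justify it by adding the final trajectory and a set of candidate states to the model. They show that all candidates are equally likely to generate these objects, and then that the selection rule preserves the uniform distribution on the candidates. Later treatments keep this division of labor (Betancourt, 2017). Durmus et al. (2023) make it precise through an *orbit selection kernel* and an *index selection kernel*. Andrieu et al. (2020) and Bou-Rabee et al. (2024, 2025) organize the argument around involutions of an extended space. The recent analysis of Balasubramanian (2026) also derives reversibility from the symmetries of the two kernels.

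The contribution of this paper is a proof that does not condition on the final trajectory. NUTS carries one candidate, which it occasionally overwrites but never consults until it stops. When the candidate is overwritten for the last time, the start and the output lie in opposite halves of the current tree. The probability of that replacement is symmetric in the two halves, and the rest of the run cannot tell which half came first. Section 3 makes this precise, using only elementary probability and Tonelli's theorem.

## 2. The No-U-Turn Sampler

Let the target be a probability density $p(\theta)\propto e^{\mathcal L(\theta)}$, where $\mathcal L:\mathbb R^D\to[-\infty,\infty)$ is Borel. For a position–momentum state $z=(\theta,r)$, put
$$
w(z)=\exp\{\mathcal L(\theta)-\tfrac12 r\cdot r\},\qquad Z=\int w(z)\,dz .
$$
Fix a step size $\epsilon>0$ and a threshold $\Delta_{\max}\ge0$. The leapfrog map $\Phi$ performs the successive updates
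$$
r\leftarrow r+\tfrac\epsilon2\nabla\mathcal L(\theta),\qquad
\theta\leftarrow\theta+\epsilon r,\qquad
r\leftarrow r+\tfrac\epsilon2\nabla\mathcal L(\theta).
$$
Its inverse is the step of size $-\epsilon$. Each update translates one variable by a function of the other, so $\Phi$ preserves Lebesgue measure by Tonelli's theorem. This holds with any Borel vector field in place of $\nabla\mathcal L$, so we may set the gradient to zero wherever it is undefined.

An iteration from $\theta$ first draws a standard normal $r$ and a slice variable $u\sim\mathrm{Uniform}(0,w(z))$. If $\theta\sim p$, then $(z,u)$ has density
$$
Z^{-1}\,\mathbb I[0<u<w(z)]. \tag{1}
$$
Write $z_k=(\theta_k,r_k)=\Phi^kz$ for $k\in\mathbb Z$, and define the *slice* $S=\{k:u<w(z_k)\}$. Using $\le$ instead would affect only countably many values of $u$ for each $z$. We identify the leaves of the NUTS tree with their indices $k$, so a state visited twice counts as two leaves.

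A *block* is a set of $2^j$ consecutive integers, where $j\ge0$. If $j\ge1$, a block $I$ has a left half $I_-$ and a right half $I_+$. With $l=\min I$ and $m=\max I$, its no-U-turn test is
$$
t(I)=\mathbb I[(\theta_m-\theta_l)\cdot r_l\ge0]\;\mathbb I[(\theta_m-\theta_l)\cdot r_m\ge0].
$$

Algorithm 1 is *efficient NUTS* (Algorithm 3 of Hoffman and Gelman) in this notation. The sampler runs it from $a=0$, obtains an index $c$, and moves to the position of $z'=z_c$.

**Algorithm 1: Efficient NUTS on one orbit**

```
Given a start a ∈ S, set I ← {a}, c ← a, n ← 1, s ← 1.
while s = 1:
    By a fair coin, let J be the block of size |I| just left or right of I.
    (c′, n′, s′) ← BuildTree(J)
    if s′ = 1: with probability min{1, n′/n}, set c ← c′
    I ← I ∪ J;  n ← n + n′;  s ← s′·t(I)
return c

function BuildTree(J):
    if J = {k}: return (k, 𝕀[k ∈ S], 𝕀[u < exp(Δmax)·w(z_k)])
    (c′, n′, s′) ← BuildTree(the half of J nearer to I)
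    if s′ = 1:
        (c″, n″, s″) ← BuildTree(the other half of J)
        with probability n″/(n′ + n″), set c′ ← c″     (0/0 means 0)
        n′ ← n′ + n″;  s′ ← s″·t(J)
    return (c′, n′, s′)
```

*Naive NUTS* (their Algorithm 2) doubles and stops by the same rules. It keeps a set $\mathcal C$, initially $\{a\}$, and adds $J\cap S$ to it in every round of the main loop with $s'=1$. On stopping, it returns a uniform element of $\mathcal C$.

## 3. Removing the Final Trajectory from the Proof

We will prove the following statement.

> **Theorem.** Draw $\theta\sim p$ and run one iteration of naive or efficient NUTS. Let $H$ be the event that it halts. For every Borel $F\ge0$,
> $$
> \mathbb E[F(z,z');H]=\mathbb E[F(z',z);H]. \tag{2}
> $$
> In particular, if the iteration halts almost surely, then it satisfies detailed balance with respect to $p$ and leaves $p$ invariant.

Almost sure halting is part of what it means for the algorithm to define a transition kernel. Hoffman and Gelman assume it implicitly, and a cap on the tree depth guarantees it.

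We first write both samplers as one short loop. We then show that this loop is symmetric on each orbit, and finally integrate over the starting state.

### 3.1 One loop for both samplers

Fix $z$ and $u$. For each block put $n(I)=|I\cap S|$, and define $s(I)$ by
$$
s(\{k\})=\mathbb I[u<e^{\Delta_{\max}}w(z_k)],\qquad
s(I)=s(I_-)\,s(I_+)\,t(I). \tag{3}
$$
Neither function refers to the start.

The recursion in BuildTree implements a familiar merging rule. Given uniform draws from disjoint sets of sizes $n'$ and $n''$, keeping the second with probability $n''/(n'+n'')$ gives a uniform draw from the union. If exactly one set is empty, the rule keeps the draw from the other. By induction on $|J|$, BuildTree$(J)$ therefore returns $s'=s(J)$. When $s(J)=1$, it also returns $n'=n(J)$ and, if $n(J)>0$, a uniform element $c'$ of $J\cap S$.

The same rule lets naive NUTS maintain a uniform draw from $\mathcal C$ as that set grows, instead of drawing at the end. Since $s(\{a\})=1$ for $a\in S$, each sampler has the same output law, given the direction coins, as Algorithm 2 with
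$$
d(n,n')=\begin{cases}n+n'&\text{for naive NUTS},\\ \max\{n,n'\}&\text{for efficient NUTS}.\end{cases}
$$
In both cases $d$ is symmetric.

**Algorithm 2: The common loop**

```
Given a start a ∈ S, set I ← {a}, c ← a.
while s(I) = 1:
    By a fair coin, let J be the block of size |I| just left or right of I.
    With probability s(J)·n(J)/d(n(I), n(J)),
        replace c by a uniform element of J ∩ S.
    I ← I ∪ J
return c
```

### 3.2 Splitting a run at its last replacement

Let $P(a,b)$ be the probability that Algorithm 2, started at $a$, halts and returns $b$. Set $P(a,b)=0$ for $a\notin S$. We claim that $P(a,b)=P(b,a)$. The output always lies in $S$, so it suffices to consider distinct $a,b\in S$.

For a block $I$ meeting $S$, let $\rho(I)$ be the probability that the loop, resumed at its while test with block $I$, halts without another replacement. *The loop reads neither $a$ nor $c$, so this probability depends only on $I$.*

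A run from $a$ that returns $b$ has a last replacement. Let $I$ be the block completed in that round. Its old half $A$ contains $a$, and its new half $B$ contains $b$. Think of the direction coins as tossed in advance. For a given $I$ of size $2^j$, such a run occurs exactly when the following four things happen in turn.

1. **The first $j$ coins lead from $\{a\}$ to $I$.** Exactly one sequence does so, found by repeatedly halving $I$ and keeping the half containing $a$. Its probability is $1/|I|$.
2. **The loop passes its tests up to and including $A$.** By (3), each earlier test is a factor of $s(A)$, so this contributes $s(A)$.
3. **The candidate is replaced by $b$ in that round.** This has conditional probability $s(B)/d(n(A),n(B))$.
4. **The loop halts without another replacement.** This has conditional probability $\rho(I)$.

Different blocks $I$ give disjoint events. Multiplying and summing, we obtain
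$$
\boxed{\;P(a,b)=\sum_I\frac{s(I_-)\,s(I_+)\,\rho(I)}{|I|\;d\big(n(I_-),n(I_+)\big)}\;} \tag{4}
$$
where the sum runs over the blocks with $a$ and $b$ in opposite halves. Exchanging $a$ and $b$ changes neither this family of blocks nor any summand. Hence $P(a,b)=P(b,a)$.

### 3.3 Integrating over the starting state

We now write $P_{z,u}$ to show the dependence on $z$ and $u$. Each $P_{z,u}(a,b)$ is Borel in $(z,u)$, being a countable sum of probabilities of finite runs. Symmetry, followed by a shift of the indices, gives
$$
P_{z,u}(0,k)=P_{z,u}(k,0)=P_{\Phi^kz,\,u}(0,-k).
$$
The slice indicator in (1) is already included in $P_{z,u}(0,k)$. Integrating over $z$ and $u>0$, with the volume-preserving substitution $y=\Phi^kz$ in the $k$th term, we get
$$
\begin{aligned}
Z\,\mathbb E[F(z,z');H]
&=\sum_{k\in\mathbb Z}\iint F(z,\Phi^kz)\,P_{z,u}(0,k)\,dz\,du\\
&=\sum_{k\in\mathbb Z}\iint F(\Phi^{-k}y,y)\,P_{y,u}(0,-k)\,dy\,du\\
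&=Z\,\mathbb E[F(z',z);H].
\end{aligned}
$$
This is (2). If $H$ has probability one, then $(\theta,\theta')$ and $(\theta',\theta)$ have the same law. That is detailed balance, and it implies $\theta'\sim p$. The theorem is proved. ∎

### 3.4 Auxiliary variables and variants

**Keeping the trajectory.** Hoffman and Gelman also state invariance of the joint law of $(z,u,\mathcal B,\mathcal C)$, where $\mathcal B$ records the computed states and $\mathcal C$ the eligible ones. This follows from the same formula. Regard $\mathcal B$ and $\mathcal C$ as lists of states in orbit order, and put $Y=(u,\mathcal B,\mathcal C)$. In the definition of $P$, weight each halting run by $h(Y)$, where $h\ge0$ is bounded and Borel.

After a round that makes a replacement and completes $I$, the computed leaves are $I$ and the eligible ones are $I\cap S$. On a fixed orbit and slice, $Y$ is therefore determined by $I$ and the later coins. So (4) still holds, with $\rho(I)$ weighted in the same way. Shifting the indices does not change $Y$, and Section 3.3 gives
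$$
\mathbb E[h(Y)F(z,z');H]=\mathbb E[h(Y)F(z',z);H].
$$
Under almost sure halting, $(z',Y)$ thus has the law of $(z,Y)$.

**Other stopping rules.** We used only that $t(I)$ is a $\{0,1\}$-valued Borel function of the list of states in $I$. Any such test is allowed. In particular, multiplying $t(I)$ by $\mathbb I[|I|<2^{j_{\max}}]$ caps the depth at $j_{\max}\ge1$ and makes halting automatic.

**Multinomial weights.** For the slice-free samplers described by Betancourt (2017), drop $u$ and the divergence test. Take $S=\{k:w(z_k)>0\}$ and $n(I)=\sum_{k\in I}w(z_k)$, and draw from $J$ in proportion to $w$. The third factor in Section 3.2 is multiplied by $w(z_b)$, so $w(z_a)P(a,b)$ is symmetric. Section 3.3 applies to this product, without the integral over $u$.

## 4. Comparison with Earlier Proofs

The established argument has two substantial steps specific to NUTS.

**The law of the final trajectory.** One must show that every eligible start produces the final trajectory with the same probability. This requires following the run to its end and separating the ways it can stop, since the last half-tree is sometimes kept and sometimes discarded. This is condition C.4 of Hoffman and Gelman and Proposition 5 of Durmus et al. (2023). Bou-Rabee et al. (2025, Lemma 3) compute the corresponding law for their extension of NUTS.

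**Selection given the final trajectory.** For efficient NUTS, one must also show that the whole sequence of acceptances and rejections preserves the appropriate distribution on that trajectory. Hoffman and Gelman justify one replacement step and argue briefly that it can be repeated. Durmus et al. (2023, Proposition 6) prove detailed balance from an explicit binary-tree representation of the selection kernel.

Section 3.2 replaces both steps by one product of four factors. The time and cause of stopping, the fate of the last half-tree and all later rejections are absorbed in $\rho(I)$. Its value is irrelevant because the same number occurs in $P(a,b)$ and $P(b,a)$. The remaining work, reading the recursion and changing variables, is also needed in the established argument.

Several ingredients are inherited. The count of doubling sequences goes back to Neal (2003). It appears in Hoffman and Gelman, along with the merging rule and the Metropolis balance between two half-trees. The closest calculations to (4) are the index selection formula of Durmus et al. and equation (5) of Bou-Rabee et al. (2025). The latter locates the extension containing the output and balances it against the older half, within a trajectory of prescribed length. Last-exit decompositions are also a standard tool for Markov chains. What appears to be new is to apply one to the whole run, stopping included, so that the orbit selection kernel is never needed.

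## 5. Discussion

The proof traces the correctness of NUTS to three features of its loop. A block passes its test only if both halves do. The chance of moving to a specified slice point in the other half is symmetric in the halves. The future of the loop depends only on the current block. Together with volume preservation, these give detailed balance with no smoothness assumption and no bound on the depth.

They also show which modifications need care. A divergence test that compares each energy with the *starting* energy makes the loop read $a$, so it falls outside the argument. The original test compares with $u$, which both starts share. The random direction matters as well. Sanz-Serna (2020) questioned the correctness of NUTS after observing that a one-step version with its direction fixed does not preserve the uniform law on a slice. In (4), a forward move is balanced by a backward one, and the theorem covers his example once both directions are retained.

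Like the original guarantee, the theorem concerns a fixed step size, so it applies after step size adaptation has ended. Ergodicity is a separate question, treated by Durmus et al. (2023).

## Appendix A. Halting Is Not Automatic

We construct a smooth positive target for which uncapped NUTS runs forever with positive probability. The proof above does not use this example.

Take $D=2$ and $\epsilon=1$. The leapfrog orbits are exactly the sequences satisfying
$$
\theta_{k+1}-2\theta_k+\theta_{k-1}=\nabla\mathcal L(\theta_k),\qquad
2r_k=\theta_{k+1}-\theta_{k-1}. \tag{5}
$$
Extend the points
$$
x_0=(-1,0),\quad x_1=(2,2),\quad x_2=(-2,2),\quad x_3=(1,0)
$$
with period four. Choose a smooth $\mathcal L$ that equals $-|\theta|^2/2$ outside a compact set and satisfies, near each $x_k$,
$$
\mathcal L(\theta)=(x_{k+1}-2x_k+x_{k-1})\cdot(\theta-x_k)-|\theta-x_k|^2 .
$$
Then $\theta_k=x_k$ solves (5), with $2r_0,\dots,2r_3$ equal to $(1,2)$, $(-1,2)$, $(-1,-2)$ and $(1,-2)$. All four states have $w=e^{-5/8}$.

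For a small perturbation $\theta_k=x_k+\delta_k$, equation (5) becomes $\delta_{k+1}=-\delta_{k-1}$. Every sufficiently nearby orbit therefore stays nearby and has period four.

If the first two doublings go forward, every block that is ever tested has one of the following three pairs of endpoints modulo four. The table gives the values on the unperturbed orbit.

| $(l,m)\bmod 4$ | $\theta_m-\theta_l$ | $2(\theta_m-\theta_l)\cdot r_l$ | $2(\theta_m-\theta_l)\cdot r_m$ |
|---|---|---|---|
| $(0,1)$ | $(3,2)$ | $7$ | $1$ |
| $(2,3)$ | $(3,-2)$ | $1$ | $7$ |
| $(0,3)$ | $(2,0)$ | $2$ | $2$ |

For all starts in a small open neighborhood of $(x_0,r_0)$, these six inner products remain positive and every state has $w>\frac12e^{-5/8}$. If in addition $u<\frac12e^{-5/8}$ and the first two doublings go forward, no test ever fails. This event has positive probability under (1).
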